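\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\definecolor{darkgreen}{rgb}{0,0.45,0.08}
\newcommand{\green}[1]{\textcolor{darkgreen}{#1}}
\newcommand{\blue}[1]{\textcolor{blue}{#1}}
\allowdisplaybreaks

\title{A Short Proof for Parameter-Free Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning evaluates a policy from a single trajectory, but its guarantees usually call for step-sizes tuned to the unknown problem. Li, Schmidt, Babanezhad and Vaswani (2026) showed that regularized TD(0) with exponential step-sizes has last-iterate error $\tilde O(1/(\omega^2T))$, with no projection and no tuning to the mixing time or to the smallest eigenvalue $\omega$ of the feature covariance. We give a short, self-contained proof of their theorem, based on two identities. Adding the expected noise of the remaining updates to the squared error gives a potential in which a Bellman equation cancels the Markovian bias. The resulting scalar recursion has an exact solution that is affine in the step-size. The proof needs no delayed iterates, burn-in period or uniform bound on the iterates. It also gives a stronger conclusion: the factor $\ln^4T$ in the variance term becomes $\ln T$, and the dependence on mixing becomes linear instead of exponential.
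\end{abstract}

\section{Introduction}

Many reinforcement learning methods must repeatedly estimate the value function of a policy. TD learning \citep{sutton1988} does this online, and with linear features it converges under mild conditions \citep{tsitsiklis1997}. Finite-time bounds are harder to obtain, because each sample along a trajectory is correlated with the iterate that it updates.

\citet{bhandari2018} control this correlation by projecting the iterates and comparing each of them with the iterate one mixing time earlier. \citet{srikant2019}, \citet{chen2022} and \citet{mitra2025} keep the comparison and drop the projection, using step-sizes restricted in terms of $\omega$ and the mixing time. \citet{patil2023} and \citet{samsonov2024} avoid $\omega$ by averaging, and thin the trajectory at a rate set by the mixing time.

\citet{li2026} obtain a last-iterate guarantee for an algorithm that uses neither quantity. Their main theorem says that regularized TD(0) with exponential step-sizes satisfies
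\begin{equation}\label{eq:target}
\E\norm{w_{T+1}-w^*}^2
=O\left(\exp\left(-\frac{\omega\sqrt T}{\ln^3T}\right)+\frac{\ln^4T}{\omega^2T}\exp\left(\frac{m}{\ln(1/\rho)}\right)\right)
\end{equation}
once $T$ is large relative to the mixing constants $m$ and $\rho$. Their proof adapts the induction of \citet{mitra2025} and uses seventeen lemmas. Our aim is to \emph{prove this theorem, for the same algorithm and parameters, with little more work than independent samples require.}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcccc}
\toprule
&&&&\multicolumn{2}{c}{\textbf{Variance term} $\times\,\omega^2T$}\\
\textbf{Sampling}&\textbf{TD(0)}&\textbf{Uses} $\omega$&\textbf{Bias exponent}&\citet{li2026}&This paper\\
\midrule
i.i.d.&standard&No&$\omega T/\ln T$&$\sigma^2\ln^2T$&$\sigma^2\ln T$\\
Markovian&standard&Yes&$\omega^2T/\ln^3T$&$e^{m/\ln(1/\rho)}\ln^4T$&$\tau\ln T$\\
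Markovian&regularized&No&$\omega\sqrt T/\ln^3T$&$e^{m/\ln(1/\rho)}\ln^4T$&$\tau\ln T$\\
Markovian&standard&No&$\omega\sqrt T/\ln^3T$&not covered&$\tau\ln T$\\
\bottomrule
\end{tabular}
\caption{Last-iterate bounds with exponential step-sizes, up to constants. The third row is the main theorem. The mixing parameter $\tau$ is defined in \eqref{eq:tau}, and is at most $3\ln T$ under the hypotheses of \citet{li2026}.}
\label{tab:comparison}
\end{table}

\medskip\noindent\textbf{Contribution 1.}
We solve the error recursion of the exponential schedule exactly (Lemma~\ref{lem:recursion}). This replaces the estimates of weighted sums used by \citet{li2021}, \citet{vaswani2022} and \citet{li2026}, and saves a logarithmic factor even for i.i.d.\ samples.

\medskip\noindent\textbf{Contribution 2.}
We reduce Markovian sampling to the same recursion in a single step, with a finite-horizon form of the classical perturbed Lyapunov function \citep{kushner1984,kushner2003}. This proves \eqref{eq:target} (Theorem~\ref{thm:main}) and confirms the conjecture of \citet{li2026} that its exponential mixing factor is unnecessary. A few more lines show that the regularizer can be dropped as well (Theorem~\ref{thm:noreg}).

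\medskip
Table~\ref{tab:comparison} lists the bounds. Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:iid} solves the recursion, and Section~\ref{sec:markov} treats Markovian samples and compares the proof with the closest earlier arguments. The appendix completes all proofs. The only outside result we use is the geometric mixing of finite ergodic chains.

\section{Problem Formulation}\label{sec:setup}

\paragraph{Markov decision process.}
A fixed policy induces a Markov chain on a finite state space, with transition matrix $P$, rewards $r(s)\in[0,1]$ and discount factor $\gamma\in(0,1)$.

\begin{assumption}\label{ass:chain}
$P$ is irreducible and aperiodic. Its stationary distribution is denoted by $\mu$.
\end{assumption}

Iteration $t$ uses a transition $(s_t,s_t')$. Under \emph{i.i.d.\ sampling}, these are independent copies of a stationary transition $(s,s')$, where $s\sim\mu$ and $s'\sim P(s,\cdot)$. Under \emph{Markovian sampling}, $s_1,s_2,\dots$ is a trajectory with an arbitrary initial distribution, and $s_t'=s_{t+1}$.

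\paragraph{Linear value function approximation.}
The value of state $s$ is modeled as $w^\top\phi(s)$, with $w\in\mathbb R^d$.

\begin{assumption}\label{ass:features}
The features satisfy $\norm{\phi(s)}\le1$ and span $\mathbb R^d$.
\end{assumption}

Both assumptions hold throughout. The smallest eigenvalue $\omega$ of $\Sigma:=\sum_s\mu(s)\phi(s)\phi(s)^\top$ then lies in $(0,1]$, and so does
\[
\kappa:=(1-\gamma)\,\omega .
\]
The TD(0) direction of a transition is $g(s,s';w):=\big(r(s)+\gamma w^\top\phi(s')-w^\top\phi(s)\big)\phi(s)$. We write $g_t(w):=g(s_t,s_t';w)$, and $g(w)$ for the mean over a stationary transition. For $\lambda\in[0,1]$, a superscript $r$ on any of these means that $\lambda w$ is subtracted. From a deterministic $w_1$, regularized TD(0) \citep{patil2023} runs
\[
w_{t+1}=w_t+\eta_t\,g_t^r(w_t),\qquad t=1,\dots,T,
\]
and $\lambda=0$ gives standard TD(0). The following facts are well known, and Appendix~\ref{app:basic} proves them.

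\begin{lemma}\label{lem:basic}
The maps $g$ and $g^r$ have unique zeros $w^*$ and $w_r^*$. Put $\zeta:=1+6\norm{w^*}$ and $N(w):=(\norm{w-w_r^*}^2+\zeta^2)^{1/2}$. For all $w,s,s'$:
\begin{enumerate}
\item[(a)] $\ip{w-w_r^*}{g^r(w)}\le-(\kappa+\lambda)\norm{w-w_r^*}^2$;
\item[(b)] $\norm{w_r^*-w^*}\le\lambda\norm{w^*}/(\kappa+\lambda)$;
\item[(c)] $g^r(s,s';\cdot)$ is $3$-Lipschitz, and $\norm{g^r(s,s';w)}\le4N(w)$.
\end{enumerate}
\end{lemma}

We abbreviate $x_t:=w_t-w_r^*$ and $N_t:=N(w_t)$, so that $N_t^2=\norm{x_t}^2+\zeta^2$.

\paragraph{Exponential step-size schedule.}
Given $T\ge3$ and $\eta_0>0$, the schedule of \citet{li2021} is $\eta_t=\eta_0\alpha^t$ with $\alpha=T^{-1/T}$. Our bias terms are expressed through
\begin{equation}\label{eq:S}
S:=\frac{\eta_0\,\alpha\,(T-1)}{\ln T}\ \ge\ \frac{\eta_0T}{3\ln T},
\end{equation}
where the inequality uses $\alpha\ge e^{-1/e}>2/3$. The notation $O(\cdot)$ hides dependence on $\gamma$, $\norm{w_1}$ and $\norm{w^*}$ only, and $c$ denotes a positive constant that depends only on $\gamma$.

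\section{Exponential step-sizes and i.i.d.\ sampling}\label{sec:iid}

For independent samples, expanding the squared error leads to a recursion of the form
\begin{equation}\label{eq:recursion}
v_{t+1}\le(1-\beta\eta_t)\,v_t+K\eta_t^2,\qquad t=1,\dots,T.
\end{equation}
There is no need to unroll it. Because $\eta_{t+1}=\alpha\eta_t$, the sequence
\begin{equation}\label{eq:exact}
u_t:=\frac K\beta\left(\eta_t+\frac{1-\alpha}{\beta}\right)
\quad\text{satisfies}\quad
(1-\beta\eta_t)\,u_t+K\eta_t^2=u_t-\frac K\beta(1-\alpha)\eta_t=u_{t+1}.
\end{equation}
The difference $v_t-u_t$ therefore contracts. It gives the bias term, and $u_{T+1}$ is the variance term.

\begin{lemma}\label{lem:recursion}
Let $K,R\ge0$ and $0<\beta\le1/\eta_0$. Suppose that real numbers $v_t$, of either sign, satisfy \eqref{eq:recursion} and $v_1\le R+K\eta_1/\beta$. Then
\[
v_{T+1}\le R\,e^{-\beta S}+\frac{K\ln(eT)}{\beta^2T}.
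\]
\end{lemma}

\begin{theorem}\label{thm:iid}
Under i.i.d.\ sampling, let $\lambda=0$, $\eta_0\le(1-\gamma)/8$ and $\sigma^2:=\E\norm{g_t(w^*)}^2$. Then
\[
\E\norm{w_{T+1}-w^*}^2\le\norm{w_1-w^*}^2e^{-\kappa S}+\frac{2\sigma^2\ln(eT)}{\kappa^2T}.
\]
\end{theorem}

Appendix~\ref{app:iid} proves both statements. Only the lemma is used later. \citet[Section~3]{li2026} have $\ln^2T$ in the variance term and ask whether it can be reduced. Comparing a recursion with an explicit sequence is a classical device \citep{chung1954}, and a single logarithm was already known for stochastic gradient descent with the related step-decay schedule \citep{ge2019,wang2021}. What shortens the argument here is that the comparison sequence is an exact solution.

\section{Cancelling the bias of Markovian sampling}\label{sec:markov}

We now take samples from one trajectory. Let $\epsilon_k:=\max_s d_{\mathrm{TV}}(P^k(s,\cdot),\mu)$. By Assumption~\ref{ass:chain}, $\epsilon_k\le m\rho^k$ for some $m>0$ and $\rho\in(0,1)$. Mixing enters our analysis only through the number
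\begin{equation}\label{eq:tau}
\tau:=1+\sum_{k\ge1}\epsilon_k .
\end{equation}

Write $\E_t$ for expectation given $s_1,\dots,s_t$, and note that these states determine $w_t$. The expected direction from state $s$ is $f(s,w):=\sum_{s'}P(s,s')\,g^r(s,s';w)$. The difficulty is that $\E_t[g_t^r(w_t)]=f(s_t,w_t)$ differs from $g^r(w_t)=\sum_z\mu(z)f(z,w_t)$. We add up the expected differences over all remaining updates, with the parameter frozen at $w$:
\begin{equation}\label{eq:h}
h_t(s,w):=\sum_{k=t}^{T}\eta_k\sum_z\big(P^{k-t}(s,z)-\mu(z)\big)f(z,w),\qquad h_{T+1}:=0.
\end{equation}
Thus $h_t$ is a finite-horizon value function whose rewards are the noise terms. It has size of order $\tau\eta_t$ and obeys a Bellman equation.

\begin{lemma}\label{lem:h}
For $t\le T+1$, we have $\norm{h_t(s,w)}\le8\tau\eta_tN(w)$, and $h_t(s,\cdot)$ is $6\tau\eta_t$-Lipschitz. For $t\le T$,
\begin{equation}\label{eq:bellman}
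\E_t\big[\eta_tg_t^r(w_t)+h_{t+1}(s_{t+1},w_t)\big]=\eta_tg^r(w_t)+h_t(s_t,w_t).
\end{equation}
\end{lemma}

In place of the squared error, we track the potential
\[
\Psi_t:=\norm{x_t}^2+2\ip{x_t}{h_t(s_t,w_t)} .
\]
By Lemma~\ref{lem:h} it stays close to the squared error, and at the last iterate the two are equal:
\begin{equation}\label{eq:close}
\big|\Psi_t-\norm{x_t}^2\big|\le16\tau\eta_tN_t^2,\qquad\Psi_{T+1}=\norm{x_{T+1}}^2 .
\end{equation}
For the one-step expansion, put $\Delta:=\eta_tg_t^r(w_t)$ and $H:=h_{t+1}(s_{t+1},\cdot)$. Since $x_{t+1}=x_t+\Delta$,
\begin{equation}\label{eq:expansion}
\begin{aligned}
\Psi_{t+1}={}&\green{\norm{x_t}^2+2\ip{x_t}{\Delta+H(w_t)}}\\
&+\blue{\norm{\Delta}^2+2\ip{\Delta}{H(w_t)}+2\ip{x_{t+1}}{H(w_{t+1})-H(w_t)}}.
\end{aligned}
\end{equation}
By \eqref{eq:bellman}, the conditional mean of the \green{first line} is exactly $\Psi_t+2\eta_t\ip{x_t}{g^r(w_t)}$, as if the sample were stationary. Every term of the \blue{second line} is quadratic in the step-size. This gives the next lemma.

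\begin{lemma}\label{lem:step}
If $\eta_0\le1/4$, then for every $t=1,\dots,T$,
\[
\E_t\Psi_{t+1}\le\Psi_t-2(\kappa+\lambda)\eta_t\norm{x_t}^2+176\,\tau\eta_t^2N_t^2 .
\]
\end{lemma}

For small $\eta_0$, part of the negative drift absorbs the $\norm{x_t}^2$ inside $N_t^2$. What remains is \eqref{eq:recursion} for $v_t=\E\Psi_t$, so Lemma~\ref{lem:recursion} applies.

\begin{proposition}\label{prop:master}
Under Markovian sampling, if $\beta>0$ and $\beta+240\,\tau\eta_0\le2(\kappa+\lambda)$, then
\[
\E\norm{w_{T+1}-w_r^*}^2\le2\norm{w_1-w_r^*}^2e^{-\beta S}+\frac{240\,\tau\zeta^2\ln(eT)}{\beta^2T}.
\]
\end{proposition}

Both Markovian theorems of \citet{li2026} follow by choosing $\beta$. Their step-sizes are defined through $L_T:=C\ln^2T+C'$. We use only that $C$ and $C'$ are at least $90$ and are bounded by an absolute constant for $\lambda\in[0,1]$. Of their conditions on $T$, we need only
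\begin{equation}\label{eq:horizon}
T\ge\frac1{\eta_0},\qquad\ln T\ge\max\{a,b\},\qquad\text{where }a:=\frac1{\ln(1/\rho)},\quad b:=a\ln\big(2(2+\lambda)m\big).
\end{equation}
Both of their step-sizes satisfy $\eta_0\le1/L_T\le1/90$, so \eqref{eq:horizon} forces $\ln T\ge4$. Consequently,
\begin{equation}\label{eq:taubound}
\tau\le1+\int_0^\infty\min\{1,m\rho^y\}\,dy\le1+a+\max\{b,0\}\le3\ln T,
\qquad\text{and so}\quad120\,\tau\le L_T .
\end{equation}

\subsection{Standard TD(0)}

Taking $\lambda=0$ and $\beta=\kappa$ gives the result of \citet[Section~4.1]{li2026} with a smaller variance term.

\begin{theorem}\label{thm:standard}
Under Markovian sampling, let $\lambda=0$ and $\eta_0\le\kappa/(240\tau)$. Then
\[
\E\norm{w_{T+1}-w^*}^2\le2\norm{w_1-w^*}^2e^{-\kappa S}+\frac{240\,\tau\zeta^2\ln(eT)}{\kappa^2T}.
\]
In particular, this holds for $\eta_0=\kappa/(2L_T)$ under \eqref{eq:horizon}, and the bound is then
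\[
O\left(\exp\left(-\frac{c\,\omega^2T}{\ln^3T}\right)+\frac{\tau\ln T}{\omega^2T}\right).
\]
\end{theorem}

\subsection{Regularized TD(0)}

When $\lambda>0$, the drift contributed by $\lambda$ can do all the absorbing. We may then take $\beta=2\kappa$, and $\omega$ disappears from the condition on $\eta_0$. This is the main theorem.

\begin{theorem}\label{thm:main}
Under Markovian sampling, let $\lambda=1/\sqrt T$ and $\eta_0\le\lambda/(120\tau)$. Then
\[
\E\norm{w_{T+1}-w^*}^2\le4\norm{w_1-w_r^*}^2e^{-2\kappa S}+\frac{120\,\tau\zeta^2\ln(eT)+2\norm{w^*}^2}{\kappa^2T}.
\]
In particular, this holds under \eqref{eq:horizon} for the parameter-free choice $\eta_0=\lambda/(L_T+8+2\lambda^2)$ of \citet{li2026}. In that case $\tau\le3\ln T$, and
\[
\E\norm{w_{T+1}-w^*}^2=O\left(\exp\left(-\frac{c\,\omega\sqrt T}{\ln^3T}\right)+\frac{\tau\ln T}{\omega^2T}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:markov}. The theorem contains \eqref{eq:target} at full strength. The variance term is smaller because $\tau\ln T\le3\ln^2T$. As for the bias, the notation of \eqref{eq:target} suppresses the constant in the exponent. The explicit term derived by \citet{li2026} is $2e\norm{w_1-w_r^*}^2\exp(-2\kappa\eta_0\alpha T/\ln T)$. Ours is no larger, since $4\exp(2\kappa\eta_0\alpha/\ln T)\le4e^{1/60}<2e$.

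Lemma~\ref{lem:step} also shows that the same step-sizes work without regularization. Here we use an idea of \citet{lee2025,lee2026}: if the squared step-sizes have a small sum, unprojected TD(0) stays bounded whatever the value of $\omega$.

\begin{theorem}\label{thm:noreg}
Under Markovian sampling, let $\lambda=0$ and $\eta_0\le1/(120\tau\sqrt T)$. Then
\[
\E\norm{w_{T+1}-w^*}^2\le\big(\norm{w_1-w^*}^2+\zeta^2\big)\left(2e^{-2\kappa S}+\frac{208\,\tau\ln(eT)}{\kappa^2T}\right).
\]
\end{theorem}

\paragraph{Technical comparison with \citet{li2026}.}
(a) Their proof chooses a lag, bounds the movement of the iterates and the step-sizes across that lag, and splits the Markovian error into four terms. Here the identity \eqref{eq:bellman} does this work, and it holds from the first iteration.
(b) They bound the iterates by strong induction, with a separate base case for the first mixing time. That base case produces the exponential factor in \eqref{eq:target}. Theorem~\ref{thm:main} needs no bound on the iterates.
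(c) Their three lemmas for unrolling the recursion are replaced by \eqref{eq:exact}.

\paragraph{Technical comparison with general analyses.}
One could also start from the bound of \citet{chen2022} for non-increasing step-sizes, which builds on \citet{srikant2019}. Its proof avoids the induction, but still needs the lag, the movement estimates and a separate initial phase. It also leaves a weighted sum of step-sizes to be estimated.

The other established route uses the Poisson equation of the chain \citep{benveniste1990,haque2024,lee2026}. The potential closest to ours is that of \citet{liu2026}, who treat general norms and almost sure rates for polynomial step-sizes. They add a correction equal to the current step-size times a Poisson term. This leaves an error proportional to $|\eta_{t+1}-\eta_t|$, and their potential must be shifted and bounded below, for large $t$, to recover the error. In \eqref{eq:h} the step-sizes are inside the sum, so no such error arises. The sum also stops at $T$, so $\Psi_{T+1}$ is the error itself and $\Psi_t$ is allowed to be negative.

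Perturbing a Lyapunov function by the expected future noise is an old idea \citep{kushner1984,kushner2003}, and we claim no credit for it. Our contribution is to show that its finite-horizon form, together with \eqref{eq:exact}, is all that the theorem requires.

\section{Conclusion}

The last-iterate guarantee for parameter-free TD(0) follows from a Bellman equation for the noise and an exact solution of the step-size recursion. The resulting bound has one logarithm and is linear in $\tau$. Some limitations of the original theorem remain: the bound holds in expectation, the horizon must be known, and a step-size chosen without $\tau$ is covered only when $T$ is large relative to $\tau$.

\appendix

\section{Basic Inequalities}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) We have $g(w)=g(0)-Aw$, where $A=\E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top]$ for a stationary transition. For any $x$, the variables $\xi=x^\top\phi(s)$ and $\xi'=x^\top\phi(s')$ both have second moment $x^\top\Sigma x$. By Cauchy--Schwarz,
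\begin{equation}\label{eq:A}
x^\top Ax=\E\xi^2-\gamma\,\E\xi\xi'\ge(1-\gamma)\,x^\top\Sigma x\ge\kappa\norm{x}^2 .
\end{equation}
Hence $A$ and $A+\lambda I$ are invertible, so the zeros exist and are unique. Now (a) follows from $g^r(w)=-(A+\lambda I)(w-w_r^*)$.

(b) Apply (a) at $w=w^*$, where $g^r(w^*)=-\lambda w^*$, and use Cauchy--Schwarz.

(c) The linear part of $g^r(s,s';\cdot)$ has norm at most $1+\gamma+\lambda\le3$, and the constant part has norm at most $1$. By (b), $\norm{w_r^*}\le2\norm{w^*}$. Thus $\norm{g^r(s,s';w)}\le1+3\norm{w}\le3\norm{w-w_r^*}+\zeta\le4N(w)$.
\end{proof}

\section{Proofs for exponential step-sizes and i.i.d.\ sampling}\label{app:iid}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
Subtracting \eqref{eq:exact} from \eqref{eq:recursion} gives $v_{t+1}-u_{t+1}\le(1-\beta\eta_t)(v_t-u_t)$. Since $v_1-u_1\le R$ and $0\le1-\beta\eta_t\le e^{-\beta\eta_t}$, we get $v_{T+1}\le R\exp(-\beta\sum_{t=1}^T\eta_t)+u_{T+1}$. Finally, $\alpha^T=1/T$ and $1-\alpha\le(\ln T)/T$ give
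\[
\sum_{t=1}^T\eta_t=\frac{\eta_0\alpha(1-1/T)}{1-\alpha}\ge S,
\qquad
u_{T+1}\le\frac{K(\beta\eta_0+\ln T)}{\beta^2T}\le\frac{K\ln(eT)}{\beta^2T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Fix $w$ and define $\xi,\xi'$ as in Appendix~\ref{app:basic}, with $x=w-w^*$. Then $\E\norm{g_t(w)}^2\le2\sigma^2+2\E(\xi-\gamma\xi')^2\le2\sigma^2+8x^\top\Sigma x$. The $t$-th sample is independent of $w_t$, so
\begin{align*}
\E\big[\norm{x_{t+1}}^2\mid w_t\big]
&\le\norm{x_t}^2-\big(2(1-\gamma)\eta_t-8\eta_t^2\big)x_t^\top\Sigma x_t+2\sigma^2\eta_t^2\tag{by \eqref{eq:A}}\\
&\le(1-\kappa\eta_t)\norm{x_t}^2+2\sigma^2\eta_t^2.\tag{as $8\eta_t\le1-\gamma$}
\end{align*}
Apply Lemma~\ref{lem:recursion} to $v_t=\E\norm{x_t}^2$, with $\beta=\kappa$, $K=2\sigma^2$ and $R=\norm{x_1}^2$.
\end{proof}

\section{Proofs for Markovian sampling}\label{app:markov}

All random variables below take finitely many values, so all expectations exist.

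\begin{proof}[Proof of Lemma~\ref{lem:h}]
The absolute values of the coefficients in \eqref{eq:h} sum to at most $\sum_{k=t}^T2\eta_k\epsilon_{k-t}\le2\tau\eta_t$. By Lemma~\ref{lem:basic}(c), each $f(z,\cdot)$ is $3$-Lipschitz and $\norm{f(z,w)}\le4N(w)$. This proves both bounds. Separating the term $k=t$ in \eqref{eq:h} gives
\[
h_t(s,w)=\eta_t\big(f(s,w)-g^r(w)\big)+\sum_{s'}P(s,s')\,h_{t+1}(s',w).
\]
Given $s_1,\dots,s_t$, the iterate $w_t$ is fixed and $s_{t+1}\sim P(s_t,\cdot)$. Setting $(s,w)=(s_t,w_t)$ therefore gives \eqref{eq:bellman}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By \eqref{eq:bellman} and Lemma~\ref{lem:basic}(a), the \green{first line} of \eqref{eq:expansion} has conditional mean
\[
\Psi_t+2\eta_t\ip{x_t}{g^r(w_t)}\le\Psi_t-2(\kappa+\lambda)\eta_t\norm{x_t}^2 .
\]
By Lemma~\ref{lem:basic}(c), $\norm{\Delta}\le4\eta_tN_t\le N_t$, so $\norm{x_{t+1}}\le2N_t$. By Lemma~\ref{lem:h}, $\eta_{t+1}\le\eta_t$ and $\tau\ge1$, the \blue{second line} is at most
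\[
(4\eta_tN_t)^2+2(4\eta_tN_t)(8\tau\eta_tN_t)+2(2N_t)(6\tau\eta_t)(4\eta_tN_t)\le176\,\tau\eta_t^2N_t^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Since $\kappa+\lambda\le2$, the hypothesis gives $\beta\le4$ and $\eta_0\le\tau\eta_0\le1/60$. It also gives $2(\kappa+\lambda)\ge\beta+240\tau\eta_t$. Hence
\begin{align*}
\E_t\Psi_{t+1}
&\le\Psi_t-\beta\eta_t\norm{x_t}^2+\tau\eta_t^2\big(176N_t^2-240\norm{x_t}^2\big)\tag{by Lemma~\ref{lem:step}}\\
&\le(1-\beta\eta_t)\Psi_t+\tau\eta_t^2\big((176+16\beta)N_t^2-240\norm{x_t}^2\big)\tag{by \eqref{eq:close}}\\
&\le(1-\beta\eta_t)\Psi_t+240\,\tau\zeta^2\eta_t^2.\tag{as $\beta\le4$}
\end{align*}
So $v_t=\E\Psi_t$ satisfies \eqref{eq:recursion} with $K=240\tau\zeta^2$. By \eqref{eq:close}, $v_{T+1}=\E\norm{x_{T+1}}^2$ and
\[
v_1\le(1+16\tau\eta_1)\norm{x_1}^2+16\tau\zeta^2\eta_1\le2\norm{x_1}^2+K\eta_1/\beta .
\]
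Apply Lemma~\ref{lem:recursion} with $R=2\norm{x_1}^2$.
\end{proof}

\subsection{Standard TD(0)}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
Apply Proposition~\ref{prop:master} with $\lambda=0$ and $\beta=\kappa$. For $\eta_0=\kappa/(2L_T)$, the step-size condition follows from \eqref{eq:taubound}, and \eqref{eq:S} gives $\kappa S\ge\kappa^2T/(6L_T\ln T)$.
\end{proof}

\subsection{Regularized TD(0)}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic}(b) and $\lambda^2=1/T$,
\[
\E\norm{w_{T+1}-w^*}^2\le2\,\E\norm{w_{T+1}-w_r^*}^2+\frac{2\norm{w^*}^2}{\kappa^2T}.
\]
Since $240\tau\eta_0\le2\lambda$, Proposition~\ref{prop:master} with $\beta=2\kappa$ bounds the first term as claimed. For $\eta_0=\lambda/(L_T+8+2\lambda^2)$, the step-size condition and $\tau\le3\ln T$ follow from \eqref{eq:taubound}. The stated order follows from $\norm{w_r^*}\le2\norm{w^*}$ and from \eqref{eq:S}, which gives $S\ge\sqrt T/\big(3(L_T+10)\ln T\big)$.
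\end{proof}

\subsection{Dropping the regularizer}

\begin{proof}[Proof of Theorem~\ref{thm:noreg}]
Since $16\tau\eta_t\le1/2$, \eqref{eq:close} gives $\frac12N_t^2\le\Psi_t+\zeta^2\le\frac32N_t^2$. Discarding the negative term in Lemma~\ref{lem:step} yields
\[
\E[\Psi_{t+1}+\zeta^2]\le(1+352\tau\eta_t^2)\,\E[\Psi_t+\zeta^2].
\]
As $352\tau\eta_0^2T\le1/40$, we obtain $\E N_t^2\le3e^{1/40}N_1^2\le4N_1^2$ for all $t\le T$. Now keep the negative term, and use \eqref{eq:close} and $\kappa\le1$:
\[
\E\Psi_{t+1}\le(1-2\kappa\eta_t)\,\E\Psi_t+(176+32\kappa)\,\tau\eta_t^2\,\E N_t^2
\le(1-2\kappa\eta_t)\,\E\Psi_t+832\,\tau N_1^2\eta_t^2 .
\]
Apply Lemma~\ref{lem:recursion} to $v_t=\E\Psi_t$, with $\beta=2\kappa$, $K=832\tau N_1^2$ and $R=2N_1^2$.
\end{proof}

\end{document}
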